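\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Kantorovich's theorem with a single factorization: the optimal cost for equations, saddle points and minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many function values and Jacobian--vector products are needed to
compute the zero provided by Kantorovich's theorem, when only the derivative at the
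starting point has been factored. Let $1/\sigma$ be the bound that the theorem gives for
the conditioning of the zero. For general equations the chord method is \emph{exactly}
optimal over Banach spaces and optimal up to a constant factor in Hilbert space, so
accuracy $\varepsilon$ has a cost of order $\sigma^{-1}\log(1/\varepsilon)$. For saddle
points the optimal order is $\sigma^{-1/2}\log(1/\varepsilon)$. For minimization it is
$\log(1/\varepsilon)$, even when the Hessian at the solution is singular. The last two
orders are attained by inexact Newton steps with the fixed relative residual tolerance $1/12$.
\end{abstract}

\section*{Introduction}

Kantorovich's theorem \cite{KA} uses data at a point $x_0$, and a bound on the variation
of $F'$, to locate a solution $x_*$ of
\[
F(x)=0
\]
and to show that Newton's method finds it. In large problems the Newton equations are
solved iteratively, and several versions of the theorem allow for this \cite{FS12,Guo,ShenLi}.
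Ferreira and Svaiter \cite{FS12} proved, under a general majorant condition, that it is
enough to compute steps satisfying
\[
\norm{F'(x_0)^{-1}[F(x_k)+F'(x_k)S_k]}\le\theta\,\norm{F'(x_0)^{-1}F(x_k)}
\]
with a tolerance $\theta$ fixed in advance. They had preconditioned conjugate gradients in
mind, and they did not count the inner iterations.

To check this criterion one must be able to apply $F'(x_0)^{-1}$. But then one can also run
the chord method
\[
x_{k+1}=x_k-F'(x_0)^{-1}F(x_k),
\]
which converges under the same hypotheses and has no inner iterations. This raises a
question. \emph{Once every value of $F$ and every product $F'(x)v$ is counted, is an
inexact Newton method, or any other method, better than the chord method?}

The answer depends on the symmetry of $F'$. Let $L$ be the Lipschitz constant of
$F'(x_0)^{-1}F'$, let $\norm{F'(x_0)^{-1}F(x_0)}\le b$, and put $\sigma=\sqrt{1-2bL}$.
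Then $\norm{F'(x_*)^{-1}F'(x_0)}\le1/\sigma$, and equality occurs already in one variable.
We show that in Hilbert space the optimal cost of a small relative error $\varepsilon$ has
the following order.
\[
\begin{array}{l|cc}
 & 0<\sigma\le1/2 & \sigma=0\\ \hline
\text{general equations} & \sigma^{-1}\log(1/\varepsilon) & \varepsilon^{-1}\\
\text{saddle points} & \sigma^{-1/2}\log(1/\varepsilon) & \varepsilon^{-1/2}\\
\text{minimization} & \log(1/\varepsilon) & \log(1/\varepsilon)
\end{array}
\]
In the last two rows $F$ is a gradient and the norm is the one defined by the Hessian at
$x_0$. The first row is the cost of the chord method. Over Banach spaces we prove more:
for every $N$, Kantorovich's error bound for the $N$-th chord iterate is the exact minimax
error of all deterministic methods of cost $N$. The upper bounds hold for every majorant
function. The lower bounds hold for power series majorants, which include those of
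Kantorovich and Smale.

The closest earlier results concern classes defined by a condition number or a contraction
factor. Our problems have condition number $O(1/\sigma)$ in the relevant ball. With that
information alone, the optimal order is $\sigma^{-1/2}\log(1/\varepsilon)$ for minimization
\cite{NY,Nesterov} and $\sigma^{-1}\log(1/\varepsilon)$ for convex--concave saddle points
\cite{ZHZ}. Under Kantorovich's hypotheses we improve both by a factor $\sigma^{-1/2}$.
Optimality results are also known for linear equations \cite{Nem92} and for fixed points
of contractive and nonexpansive maps \cite{BCL,PR,SW}. They do not cover our setting,
in which $F'(x_0)^{-1}$ is given and every affine problem is solved in one step.
The slow convergence of the chord method at singular zeros was studied in \cite{DK}, the
reuse of one Hessian in regularized Newton methods in \cite{DCJ}, and lower bounds for
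nonlinear systems with a full linearization at each call in \cite{YG}. We know of no
earlier determination of the cost considered here.

Our upper bounds come from the symmetry of the third derivative of a potential. A cubic
form that attains its maximum $1$ on the unit sphere at $e$ is well known to take values
at most $1/2$ on $(e,v,v)$, for unit $v\perp e$. Hildebrand \cite{Hil} used constraints of
this kind to analyze one Newton step on a self-concordant function. We use them to show
that in minimization the Hessians met by the method degenerate only in the known direction
$x-x_0$. For saddle points, one of the two diagonal blocks degenerates in at most one
direction. We combine this with standard tools: continuation along
$F(x)=\tau F(x_0)$ as in \cite{Smale}, block elimination \cite{CS}, the transformation of
Bramble and Pasciak \cite{BP}, and the $m^{-2}$ residual bound for semidefinite systems
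\cite{Nem92}. Our lower bounds use the resisting oracle of Nemirovsky and Yudin \cite{NY},
in the form of the zero-chains of \cite{CDHS}. The new point there is to construct chains
that satisfy the majorant condition with no loss in its constants.

Section~\ref{sec:def} defines the problem classes and the cost. Section~\ref{sec:main}
states the main theorem and collects some properties of the majorant function.
Section~\ref{sec:basic} describes the structure of $F'(x)$, and Section~\ref{sec:iter} uses
it to compute inexact Newton steps. Section~\ref{sec:compl} proves the lower bounds and
completes the proof of the theorem. Section~\ref{sec:special} treats the conditions of
Kantorovich and Smale.

\section{Basic definitions and auxiliary results}\label{sec:def}

All spaces are real. We write $B(x,r)$ and $B[x,r]$ for open and closed balls, and
$\preceq$ for the order of self-adjoint operators. A \emph{majorant function} is a
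continuously differentiable $f:[0,R)\to\mathbb R$ such that
\begin{itemize}
\item[{\bf h1)}] $b:=f(0)>0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is convex and strictly increasing;
\item[{\bf h3)}] $f$ has a zero in $(0,R)$.
\end{itemize}
Unlike \cite{FS12}, we allow a double zero. Let $t_*$ be the smallest zero and put
\[
\sigma:=-f'(t_*)\in[0,1),\qquad q:=1-\sigma,\qquad
\varphi(t):=t+f(t),\qquad \psi(t):=\varphi(t)-b .
\]
Replacing $F$ by $F'(x_0)^{-1}F(x_0+\cdot)$, we assume that $x_0=0$ and $F'(0)=I$.

\begin{definition}
Given a Banach space $\X$ and a majorant function $f$, the class $\cF$ consists of the
continuously differentiable maps $F:B(0,R)\to\X$ with $F'(0)=I$, $\norm{F(0)}\le b$ and
\begin{equation}\label{eq:maj}
\norm{F'(y)-F'(x)}\le f'(\norm x+\norm{y-x})-f'(\norm x)
\end{equation}
whenever $\norm x+\norm{y-x}<R$. If $\X$ is a Hilbert space and $\Sigma$ is a self-adjoint
operator with $\Sigma^2=I$, the class $\cS_\Sigma$ consists of the $F\in\cF$ for which
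$\Sigma F'(x)$ is self-adjoint at every $x$.
\end{definition}

The classes $\cS_\Sigma$ describe the equations $g'(x)=0$. Indeed, suppose that
$g''(0)$ is invertible and use the inner product defined by its absolute value $|g''(0)|$.
Then $F=g''(0)^{-1}g'$ has the required symmetry, with $\Sigma=\operatorname{sign}g''(0)$.
Minimization is the case $\Sigma=I$, and the norm is then the one used in
\cite[Theorem~6.2]{FS12}.

Each $F\in\cF$ has exactly one zero $x_*$ in $B[0,t_*]$; see Proposition~\ref{pr:chord}.

\begin{definition}
A \emph{call} takes a query $(x,v,\xi)\in B(0,R)\times\X\times\X^*$ and returns $F(x)$,
$F'(x)v$ and $F'(x)^*\xi$. A \emph{method with $N$ calls} is any deterministic rule that
chooses $N$ queries and then an output $\hat x\in\X$, each as a function of the previous
answers. The rule may depend on $\X$, $f$ and $\Sigma$. The \emph{minimax error} on a
class $\mathcal C\subset\cF$ is
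\[
\cE_N(\mathcal C):=\inf_{\text{methods with $N$ calls}}\ \sup_{F\in\mathcal C}\norm{\hat x-x_*}.
\]
\end{definition}

This model includes Newton--Krylov methods, Broyden's method and Anderson acceleration.
Our own methods use, in each call, only one value $F(x)$ or one product $F'(x)v$.

We shall use two classical results.

\begin{proposition}[Banach \cite{Banach}]\label{pr:banach}
A bounded symmetric $k$-linear map $A$ between Hilbert spaces has norm
$\sup_{\norm x\le1}\norm{A(x,\dots,x)}$.
\end{proposition}

The vector-valued statement follows from the scalar one by pairing with unit vectors.

\begin{proposition}[see \cite{Daniel}]\label{pr:cg}
Let $\mu I\preceq A\preceq\kappa\mu I$, with $\mu>0$. The $m$-th conjugate gradient iterate
$p$ for $Ap=h$, started at $0$, costs at most $m$ products by $A$ and satisfies
\[
\ip{Ap}p=\ip hp,\qquad
\norm{h-Ap}\le2\sqrt\kappa\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^m\norm h .
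\]
\end{proposition}

\section{The minimax error with a single factorization}\label{sec:main}

The following theorem is our main result.

\begin{theorem}\label{th:main}
Let $f$ be a majorant function and $N\ge1$. Define $s_0=0$ and $s_{k+1}=s_k+f(s_k)$.
In every Banach space,
\begin{equation}\label{eq:upF}
\cE_N(\cF)\le t_*-s_N\le\frac{2t_*}{N}(1-\sigma)^{N/2}.
\end{equation}
There is an absolute constant $C$ such that, in every Hilbert space and for every $\Sigma$,
\begin{align}
\cE_N(\cS_\Sigma)&\le\frac{Ct_*}{N^2}\exp(-\sqrt\sigma\,N/C),\label{eq:upS}\\
\cE_N(\cS_I)&\le6t_*\exp(-N/200).\label{eq:upI}
\end{align}
Suppose in addition that
\begin{itemize}
\item[{\bf h4)}] $f(t)=b-t+\sum_{k\ge2}\gamma_kt^k$ on $[0,R)$, with all $\gamma_k\ge0$,
\end{itemize}
and put $\Lambda:=t_*f''(t_*)/(1-\sigma)\ge1$. Then, in the Banach space $\ell^1(\ell^2)$,
\begin{equation}\label{eq:exact}
\cE_N(\cF)=t_*-s_N,
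\end{equation}
and the chord method attains this value. In a separable Hilbert space of infinite
dimension, for any $\Sigma$ whose two eigenspaces have infinite dimension,
\begin{align}
\cE_N(\cF)&\ge\frac{t_*}{80\Lambda^{3/2}N}\,(1-\sigma)^N,\label{eq:loF}\\
\cE_N(\cS_\Sigma)&\ge\frac{t_*}{640\Lambda^{3/2}N^2}
   \left(\frac{1-\sqrt\sigma}{1+\sqrt\sigma}\right)^N,\label{eq:loS}\\
\cE_N(\cS_I)&\ge\frac{t_*}{40\Lambda^{3/2}}\left(\frac{1-\sigma}{12}\right)^N.\label{eq:loI}
\end{align}
\end{theorem}

\begin{remark}
The first inequality in \eqref{eq:upF} is Kantorovich's. By \eqref{eq:upF} and
\eqref{eq:loF}, any accuracy that some method guarantees on $\cF$ in Hilbert space with $N$
calls is reached by the chord method with $\lceil160\Lambda^{3/2}\rceil N$ calls. Since
$t_*-s_N\le t_*q^N$, we also have $\cE_N(\cF)^{1/N}\to1-\sigma$ there. So the linear rate of
the chord method is the best possible one in Hilbert space too. We have not tried to
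optimize the numerical constants, and we do not treat randomized methods.
\end{remark}

For $0\le t<t_*$ we write
\begin{equation}\label{eq:not}
a:=-f'(t),\qquad\rho:=t_*-t .
\end{equation}

\begin{proposition}\label{pr:f}
The majorant function has the following properties.
\begin{itemize}
\item[i)] $0\le\varphi'(s)\le qs/t_*$ on $[0,t_*]$, and $\max\{\sigma,\rho/t_*\}\le a\le1$.
\item[ii)] $\rho^2/(2t_*)\le f(t)\le a\rho$. In particular $t_*/2\le b\le t_*$.
\item[iii)] $|f'(s)-f'(t)|\le a|s-t|/\rho$ for $0\le s\le t_*$.
\item[iv)] $\{s_k\}$ increases to $t_*$, and $t_*-s_N\le\min\{t_*q^N,\ 2t_*q^{N/2}/N\}$.
\end{itemize}
\end{proposition}

\begin{proof}
The function $\varphi'=1+f'$ is convex and increasing, with $\varphi'(0)=0$ and
$\varphi'(t_*)=q$. This gives item i. Item ii follows from $f(t)=-\int_t^{t_*}f'$. By
convexity, the slope of $f'$ between $s$ and $t$ is at most its slope between $t$ and
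$t_*$, which is at most $a/\rho$. This gives item iii.

Since $\varphi$ is strictly increasing and $f>0$ on $[0,t_*)$, we have $s_k<s_{k+1}<t_*$.
Put $d_k=t_*-s_k$. By item i,
\[
d_{k+1}=\int_{s_k}^{t_*}\varphi'\le qd_k\Big(1-\frac{d_k}{2t_*}\Big),
\qquad\text{so}\qquad
\frac1{d_{k+1}}\ge\frac1q\Big(\frac1{d_k}+\frac1{2t_*}\Big).
\]
Hence $d_N\le t_*q^N$ and $2t_*/d_N\ge\sum_{j=1}^Nq^{-j}\ge Nq^{-N/2}$, by the
arithmetic--geometric mean inequality.
\end{proof}

\section{Basic results}\label{sec:basic}

In this section and the next, $F\in\cF$. At a point $x$ with $t=\norm x<t_*$ we use the
notation \eqref{eq:not} and write $H:=F'(x)$. If $x\ne0$ we put $e:=x/t$. The first two
propositions are standard \cite{FS09,FS12,KA}.

\begin{proposition}
For $z\in B(0,R)$ and $\norm d\le\rho$,
\begin{gather}
\norm{I-H}\le1-a,\qquad\norm{H^{-1}}\le1/a,\label{eq:inv}\\
\norm{z-F(z)+F(0)}\le\psi(\norm z),\qquad\norm{z-F(z)}\le\varphi(\norm z),\label{eq:ray}\\
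\norm{F(x+d)-F(x)-Hd}\le\frac a{2\rho}\norm d^2.\label{eq:lin}
\end{gather}
\end{proposition}

\begin{proof}
By \eqref{eq:maj}, $\norm{I-F'(z)}\le\varphi'(\norm z)$. The Neumann series gives
\eqref{eq:inv}, and integration from $0$ to $z$ gives \eqref{eq:ray}. For \eqref{eq:lin},
integrate \eqref{eq:maj} from $x$ to $x+d$ and use Proposition~\ref{pr:f} iii.
\end{proof}

\begin{proposition}\label{pr:chord}
The map $F$ has a unique zero $x_*$ in $B[0,t_*]$. The chord iterates $x_0=0$,
$x_{k+1}=x_k-F(x_k)$ satisfy $\norm{x_k-x_*}\le t_*-s_k$.
\end{proposition}

\begin{proof}
Let $T=I-F$. If $\norm x\le s$ and $\norm{z-x}\le s'-s$ with $s'\le t_*$, the bound
$\norm{T'(\cdot)}\le\varphi'(\norm\cdot)$ gives
$\norm{T(z)-T(x)}\le\varphi(s')-\varphi(s)$. By induction
$\norm{x_{k+1}-x_k}\le s_{k+1}-s_k$, so $\{x_k\}$ converges to a zero in $B[0,t_*]$.
By induction again, every zero $z$ in that ball satisfies $\norm{z-x_k}\le t_*-s_k$.
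\end{proof}

Inequality \eqref{eq:inv} alone would give the next lemma with $4$ in place of $2\sqrt2$.
Both of our faster methods depend on this difference.

\begin{lemma}\label{lm:cubic}
Let $F\in\cS_\Sigma$, $0<\norm x<t_*$ and $K:=\Sigma(I-H)$. For every unit vector $v\perp e$,
\[
|\ip{Ke}e+3\ip{Kv}v|\le2\sqrt2\,(1-a).
\]
\end{lemma}

\begin{proof}
Let $V$ be the plane spanned by $e$ and $v$. On the disc $V\cap B(0,R)$, the orthogonal
projection of $\Sigma(z-F(z))$ onto $V$ has a symmetric derivative. It is therefore the
gradient of a $C^2$ function $G$. We have $G''(0)=0$, and $G''(x)$ is the restriction to
$V$ of the form defined by $K$.

Apply \eqref{eq:maj} along a fine subdivision of a segment. This shows that $G''$ is
Lipschitz on $V\cap B(0,s)$, with constant the left derivative $D^-f'(s)$. Let $G_\delta$
be the convolution of $G$ with a smooth probability density supported in
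$V\cap B(0,\delta)$, where $t+2\delta<R$. For $0\le s\le t$ and $w\in V$ we get
\[
|G_\delta'''(se)[w,w,w]|\le D^-f'(s+2\delta)\norm w^3 .
\]
The form $G_\delta'''(se)$ is symmetric. Averaging over $w=e+v$ and $w=e-v$ thus gives
\[
|G_\delta'''(se)[e,e,e]+3G_\delta'''(se)[e,v,v]|\le2\sqrt2\,D^-f'(s+2\delta).
\]
The expression inside the absolute value is the derivative in $s$ of
$G_\delta''(se)[e,e]+3G_\delta''(se)[v,v]$. Integrate over $[0,t]$ and let $\delta\to0$.
The right-hand side tends to $2\sqrt2\,(f'(t)-f'(0))=2\sqrt2\,(1-a)$.
\end{proof}

For minimization, at points with a small residual, $e$ is an approximate eigenvector of $H$
and $H$ is well conditioned on its orthogonal complement.

\begin{lemma}\label{lm:soft}
Let $F\in\cS_I$, $0<\norm x<t_*$ and $\norm{F(x)}\le\frac32f(t)$. Let $Q$ be the orthogonal
projection onto $e^\perp$. Then, for every unit vector $v\perp e$,
\[
\norm{QHe}\le\tfrac72a,\qquad\ip{He}e\le\tfrac92a,\qquad\tfrac14\le\ip{Hv}v\le2 .
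\]
\end{lemma}

\begin{proof}
By \eqref{eq:inv}, $aI\preceq H\preceq2I$. Let $\norm d=\rho$. Using \eqref{eq:ray},
\eqref{eq:lin} and $f(t)\le a\rho$, we have
\begin{equation}\label{eq:two}
\ip{x+d}e-\varphi(\norm{x+d})\le\ip{F(x+d)}e\le\ip{He}d+2a\rho .
\end{equation}
If $d\perp e$, then $\norm{x+d}^2=t^2+\rho^2$, and Proposition~\ref{pr:f} i and ii give
\[
\varphi(\norm{x+d})-t\le f(t)+\frac{\rho^2}{2t_*}\le\tfrac32a\rho .
\]
So $-\ip{He}d\le\frac72a\rho$ for all such $d$, which is the first bound.

If $\rho>t$, then $a>1/2$ and the second bound follows from $H\preceq2I$. Otherwise take
$d=-\rho e$ in \eqref{eq:two}. With Proposition~\ref{pr:f} iii this yields
\[
\rho\ip{He}e\le f(t-\rho)+2a\rho\le f(t)+\tfrac32a\rho+2a\rho\le\tfrac92a\rho .
\]

If $a\ge1/4$, the last assertion is clear. If $a<1/4$, Lemma~\ref{lm:cubic} and the second
bound give
\[
3\ip{Hv}v\ge4-2\sqrt2-\big(\tfrac92-2\sqrt2\big)a\ge\tfrac{23}8-\tfrac32\sqrt2>\tfrac34 .
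\qedhere
\]
\end{proof}

\section{The inexact Newton iteration and its cost}\label{sec:iter}

The tolerance allowed in \cite{FS12} tends to zero as $f$ approaches a majorant with a
double zero. We avoid this by aiming each step at a moving target. Define
\[
\tau_k:=(4/5)^k,\qquad F_k(x):=F(x)-\tau_kF(0),
\]
and consider any sequence with $x_0=0$ and
\begin{equation}\label{eq:it}
x_{k+1}=x_k+S_k,\qquad
\norm{F_{k+1}(x_k)+F'(x_k)S_k}\le\tfrac1{12}\norm{F_{k+1}(x_k)} .
\end{equation}

\begin{lemma}\label{lm:path}
For every $F\in\cF$ and every choice of the steps, the sequence \eqref{eq:it} stays in
$B(0,t_*)$ and satisfies
\[
\norm{F(x_k)}\le\tfrac32f(\norm{x_k}),\qquad
-f'(\norm{x_k})\ge\sqrt{2\tau_k/5},\qquad
\norm{x_k-x_*}\le5t_*\sqrt{\tau_k}.
\]
\end{lemma}

\begin{proof}
We show by induction that
\begin{equation}\label{eq:ind}
\norm{x_k}<t_*,\qquad\norm{F_k(x_k)}\le\tau_kb/5 .
\end{equation}
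This is clear for $k=0$. Assume it for $k$ and put $t=\norm{x_k}$. Then
$\norm{F(x_k)-F(0)}\le b-\frac45\tau_kb$. So \eqref{eq:ray} gives
$t\le b-\frac45\tau_kb+\psi(t)$, that is,
\begin{equation}\label{eq:ft}
f(t)\ge\tfrac45\tau_kb .
\end{equation}
It follows that
\[
\norm{F(x_k)}\le\tfrac65\tau_kb\le\tfrac32f(t),\qquad
r:=\norm{F_{k+1}(x_k)}\le\tfrac25\tau_kb\le\tfrac12a\rho .
\]
By \eqref{eq:inv}, $\norm{S_k}\le\frac{13}{12}r/a\le\frac{13}{24}\rho$. Hence
$\norm{x_{k+1}}<t_*$, and \eqref{eq:lin} gives
\[
\norm{F_{k+1}(x_{k+1})}\le\Big(\frac1{12}+\frac12\cdot\frac{13}{24}\cdot\frac{13}{12}\Big)r
\le\frac25r\le\frac{\tau_{k+1}b}5 .
\]
This proves \eqref{eq:ind} and the first assertion.

Proposition~\ref{pr:f} and \eqref{eq:ft} give
$a^2\ge a\rho/t_*\ge\frac45\tau_kb/t_*\ge\frac25\tau_k$, which is the second assertion.
They also give
\[
\norm{S_k}\le\frac{13\tau_kb}{30a}\le\frac12\sqrt{\tau_kbt_*}\le\frac12t_*\sqrt{\tau_k}.
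\]
Therefore $\sum_{j\ge k}\norm{S_j}\le5t_*\sqrt{\tau_k}$. The limit of $\{x_k\}$ is a zero
in $B[0,t_*]$, so it is $x_*$.
\end{proof}

We now count the products needed for one step. At $x=0$ none are needed, because $H=I$.

\begin{lemma}\label{lm:min}
Under the hypotheses of Lemma~\ref{lm:soft}, let $y\in\X$ and $m\ge1$. With $2m+1$ products
by $H$ one can compute $S$ such that $\norm{y-HS}\le69\cdot2^{-m}\norm y$. In particular,
$21$ products suffice for the tolerance $1/12$.
\end{lemma}

\begin{proof}
One product gives $He$ and $h:=QHe$. The operator $A:=QH|_{e^\perp}$ has its spectrum in
$[1/4,2]$. Let $p$ and $w$ be the $m$-th conjugate gradient iterates for $Ap=h$ and $Aw=Qy$.
By Proposition~\ref{pr:cg}, both have relative residual at most $6\cdot2^{-m}$. Put
\[
\xi:=\frac{\ip ye-\ip hw}{\ip{He}e-\ip hp},\qquad S:=w+\xi(e-p).
\]
Since $\ip{Ap}p=\ip hp$, the denominator equals $\ip{H(e-p)}{e-p}\ge a$. Since
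$\ip{Aw}w=\ip{Qy}w$, we have $\ip{Aw}w\le4\norm{Qy}^2$. Thus
\[
\ip hw^2\le\ip{He}e\ip{Aw}w\le8\norm{Qy}^2,
\]
and the Cauchy--Schwarz inequality gives $|\xi|\le3\norm y/a$.

The choice of $\xi$ makes $y-HS$ orthogonal to $e$. Hence
\[
y-HS=(Qy-Aw)-\xi(h-Ap).
\]
As $\norm h\le\frac72a$, the norm of this vector is at most
$6\cdot2^{-m}(1+\frac{21}2)\norm y$.
\end{proof}

\begin{lemma}\label{lm:saddle}
Let $F\in\cS_\Sigma$, $0<\norm x<t_*$ and $y\in\X$. With at most $C_0/\sqrt a$ products by
$H$, where $C_0$ is an absolute constant, one can compute $S$ such that
$\norm{y-HS}\le\norm y/12$.
\end{lemma}

\begin{proof}
One product gives the sign of $\ip{Ke}e$, where $K=\Sigma(I-H)$. Replacing $\Sigma$ by
$-\Sigma$ if necessary, we assume that $\ip{Ke}e\ge0$. Let $\X_\pm=\ker(\Sigma\mp I)$.
Since $\Sigma H$ is self-adjoint, on $\X_+\oplus\X_-$ we have
\[
H=\begin{pmatrix}A&B\\-B^*&A'\end{pmatrix},
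\]
where $A$ and $A'$ are self-adjoint. By \eqref{eq:inv}, their spectra lie in $[a,2]$ and
$(I-A)^2+BB^*\preceq I$. In particular $BB^*\preceq2A$. On $Z:=\X_+\cap e^\perp$,
Lemma~\ref{lm:cubic} gives
\[
\ip{Aw}w=\norm w^2-\ip{Kw}w\ge\big(1-\tfrac23\sqrt2\big)\norm w^2\ge\norm w^2/20 .
\]

We first construct an explicit self-adjoint operator $M$ on $\X_+$ such that
\begin{equation}\label{eq:M}
2M\preceq A\preceq240M .
\end{equation}
If $Z=\X_+$, take $M=I/80$. Otherwise $\X_+=\mathbb Rv\oplus Z$ for a known unit vector
$v\perp Z$. Let $Q_Z$ be the orthogonal projection onto $Z$. By Proposition~\ref{pr:cg},
$O(\log(2/a))$ products yield $p\in Z$ such that $\bar v:=v-p$ satisfies
$\norm{Q_ZA\bar v}\le\sqrt{a/80}$. One more product gives
$\beta:=\ip{A\bar v}{\bar v}\ge a$. For $s=\xi\bar v+w$ with $w\in Z$, we have
\[
|2\xi\ip{A\bar v}w|\le\tfrac12\big(\beta\xi^2+\ip{Aw}w\big).
\]
So $\ip{As}s$ lies between $\frac12$ and $\frac32$ times $\beta\xi^2+\ip{Aw}w$. The form
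$\ip{Ms}s:=\beta\xi^2/4+\norm w^2/80$ therefore satisfies \eqref{eq:M}. Applying $M^{-1}$
requires no calls.

Next we use the transformation of \cite{BP}. Put
\[
W:=A-M,\qquad\Gamma:=\begin{pmatrix}M&0\\-B^*&I\end{pmatrix},\qquad
\mathcal A:=\Gamma^{-1}H .
\]
Let $|\cdot|$ be the norm of the inner product $[s,s']:=\ip{Ws_+}{s'_+}+\ip{s_-}{s'_-}$.
Multiplying out, we find
\[
[\mathcal As,s']=\ip{M^{-1}(Ws_++Bs_-)}{Ws'_++Bs'_-}+\ip{Ws_+}{s'_+}+\ip{A's_-}{s'_-}.
\]
So $\mathcal A$ is self-adjoint and positive for this inner product. Because
$W\preceq240M$ and $BB^*\preceq480M$,
\[
[\mathcal As,s]\le481\ip{Ws_+}{s_+}+962\norm{s_-}^2\le1000|s|^2 .
\]
Moreover, $M\preceq A/2\preceq W\preceq2I$, $M\preceq I$ and $BB^*\preceq4W$. Hence
\[
|s|\le\sqrt2\,\norm s,\qquad\norm{\Gamma s}\le4|s| .
\]

Finally, let $m=\lceil300/\sqrt a\,\rceil$ and define the polynomial $\pi$ by
\[
\lambda\pi(\lambda)=\frac{500}{m^2}\Big[1-\cos\Big(m\arccos\Big(1-\frac\lambda{500}\Big)\Big)\Big].
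\]
It has degree $m-1$, $\pi(0)=1$, and $|\lambda\pi(\lambda)|\le1000/m^2$ on $[0,1000]$.
The vector $S:=(I-\pi(\mathcal A))H^{-1}y$ is a polynomial in $\mathcal A$ of degree $m-2$
applied to $\Gamma^{-1}y$. Applying $\Gamma^{-1}$ takes one product by $H$, so $S$ costs at
most $2m$ products. Its residual satisfies
\[
\norm{y-HS}=\norm{\Gamma\mathcal A\pi(\mathcal A)H^{-1}y}
\le\frac{4000\sqrt2}{m^2a}\norm y\le\frac{\norm y}{12}.\qedhere
\]
\end{proof}

\section{Complexity analysis}\label{sec:compl}

We assume {\bf h4} until the proof of Theorem~\ref{th:main}. For $p=1,2$, let
$e_0,e_1,\dots$ be the standard basis of $\ell^p$ and put
$V_k:=\operatorname{span}\{e_0,\dots,e_k\}$. We also regard $V_k$ as a subspace of the dual.
Let $\X_p:=\ell^p(\ell^2)$ be the space of sequences $x=(x^n)_{n\ge0}$ of blocks
$x^n\in\ell^2$, with norm $(\sum\norm{x^n}^p)^{1/p}$. The space $\X_2$ is a separable
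Hilbert space.

\begin{definition}
A \emph{chain} is a $C^2$ map $T$ from the ball $B(0,R)$ of $\ell^p$ to $\ell^p$ such that
\[
\norm{T(0)}\le b,\qquad T'(0)=0,\qquad\norm{T''(y)}\le f''(\norm y),
\]
and such that $T(y)\in V_{k+1}$ and $T'(y)^*V_k\subset V_{k+1}$ whenever
$y\in V_k\cap B(0,R)$, $k\ge0$.
\end{definition}

By differentiation, a chain also satisfies $T'(y)V_k\subset V_{k+1}$ for such $y$.
Given unit vectors $u=(u_n)_{n\ge0}$ in $\ell^2$, define
\[
Jy:=(y_nu_n)_n,\qquad Px:=(\ip{x^n}{u_n})_n,\qquad F_u(x):=x-JT(Px).
\]
The map $J:\ell^p\to\X_p$ is an isometry, $\norm P=1$ and $PJ=I$. So
$\norm{F_u''(x)}\le f''(\norm x)$, and integration along segments shows that $F_u\in\cF$.

\begin{lemma}\label{lm:hide}
Let $T$ be a chain with a fixed point $y_*\in B[0,t_*]$. For every method with $N$ calls on
$\X_p$, there is $u$ such that the error of the method on $F_u$ is at least
$\operatorname{dist}(y_*,V_N)$.
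\end{lemma}

\begin{proof}
Fix $u_0$ arbitrarily. When the method has made its $k$-th query, choose $u_k$ orthogonal
to the $k$-th blocks of the $3k$ vectors in the queries made so far. When it has produced
$\hat x$, choose each $u_n$ with $n>N$ orthogonal to the $n$-th blocks of $\hat x$ and of
all the query vectors.

Let $(x,v,\xi)$ be the $k$-th query. These rules guarantee that $Px$, $Pv$ and
$J^*\xi=(\ip{\xi^n}{u_n})_n$ lie in $V_{k-1}$. The answers
\[
x-JT(Px),\qquad v-JT'(Px)Pv,\qquad\xi-P^*T'(Px)^*J^*\xi
\]
therefore depend only on $u_0,\dots,u_k$. They can be given before the remaining $u_n$ are
chosen, so the construction is consistent. The zero of $F_u$ is $x_*=Jy_*$. Since
$P\hat x\in V_N$, we get
$\norm{\hat x-x_*}\ge\norm{P\hat x-y_*}\ge\operatorname{dist}(y_*,V_N)$.
\end{proof}

\begin{proposition}\label{pr:l1}
There is a chain in $\ell^1$ with a fixed point $y_*$ such that $\norm{y_*}=t_*$ and
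$\operatorname{dist}(y_*,V_N)=t_*-s_N$ for all $N$.
\end{proposition}

\begin{proof}
The product $e_ie_j:=e_{\max\{i,j\}}$ makes $\ell^1$ a commutative Banach algebra, and each
$V_k$ is a subalgebra. Let $\mathsf Se_n=e_{n+1}$ and define
\[
T(y):=be_1+\mathsf S\sum_{k\ge2}\gamma_ky^k .
\]
The norm conditions on a chain follow from $\norm{yz}\le\norm y\norm z$. Clearly $T$ maps
$V_k\cap B(0,R)$ into $V_{k+1}$. The vector $T'(y)e_j$ is supported on indices greater than
$j$, so $T'(y)^*V_k\subset V_k$.

The partial sums $\chi_n(y):=y_0+\dots+y_n$ are multiplicative. Hence $\chi_0(T(y))=0$ and
$\chi_{n+1}(T(y))=\varphi(\chi_n(y))$. The vector $y_*:=\sum_{n\ge1}(s_n-s_{n-1})e_n$ has
$\chi_n(y_*)=s_n$, so it is a fixed point. Its coordinates are nonnegative, which gives
the stated norm and distances.
\end{proof}

In $\ell^2$ we use the complex extension of $\psi$. Write $y=y_0e_0+r\nu$, where $\nu$ is a
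unit vector orthogonal to $e_0$, and define
\[
\Psi(y):=\Re\psi(y_0+ir)\,e_0+\Im\psi(y_0+ir)\,\nu .
\]
Then $\Psi=\sum\gamma_k\Psi_k$, where $\Psi_k$ is obtained in the same way from $z^k$.
Both $\Re(y_0+ir)^k$ and $r^{-1}\Im(y_0+ir)^k$ are polynomials in $y_0$ and $r^2$. So
$\Psi_k$ is a homogeneous polynomial map of degree $k$, and $\norm{\Psi_k(y)}=\norm y^k$.
Proposition~\ref{pr:banach} gives
\begin{equation}\label{eq:Psi}
\Psi'(0)=0,\qquad\norm{\Psi''(y)}\le f''(\norm y).
\end{equation}
Let $\Sigma_0e_0=e_0$ and $\Sigma_0e_n=-e_n$ for $n\ge1$. The map $\Sigma_0\Psi_k$ is the
gradient of $\Re(y_0+ir)^{k+1}/(k+1)$. Hence $\Sigma_0\Psi'(y)$ is self-adjoint.

The next lemma shows how far a fixed point can be moved off the axis $\mathbb Re_0$ while
keeping $\norm{T(0)}\le b$.

\begin{lemma}\label{lm:z}
For $0<\eta\le1/2$ there is $z\in\mathbb C$ such that $r:=\Im z$ and
$\omega:=\Im\psi(z)/r$ satisfy
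\begin{gather*}
r\ge\frac{t_*\eta}{20\Lambda^{3/2}},\qquad q(1-\eta)\le\omega<1,\\
(\Re z)^2+4r^2\le t_*^2,\qquad\big(\Re(z-\psi(z))\big)^2+16r^2\le b^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Put $\delta=\eta/(2\Lambda)$, $\alpha=\delta/(6\sqrt\Lambda)$, $t=(1-\delta)t_*$ and
$z=t\exp(i\alpha)$. The first bound follows from $t\ge\frac34t_*$ and
$\sin\alpha\ge\frac45\alpha$. The third follows from $t(1+2\alpha)\le t_*$.

The quotient $\sin k\alpha/\sin\alpha=\sum_{j=0}^{k-1}\cos((k-1-2j)\alpha)$ lies between
$k-k(k-1)\alpha$ and $k$. Hence
\[
\psi'(t)-\alpha t\psi''(t)\le\omega\le\psi'(t)<1 .
\]
We have $t\psi''(t)\le\Lambda q$, and $\psi'(t)\ge q-\delta\Lambda q$ by convexity. This
gives the second bound.

For the last one, note that $\psi(t)\le t/2$ and
$\sum k^2\gamma_kt^k=t^2\psi''(t)+t\psi'(t)\le2\Lambda t$. Since
$1-k^2\alpha^2/2\le\cos k\alpha\le1$,
\[
0\le\Re(z-\psi(z))\le m:=t-\psi(t)+\Lambda t\alpha^2 .
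\]
As $m\ge t/2$ and $r\le t\alpha$,
\[
\sqrt{m^2+16r^2}\le m+16t\alpha^2\le b-f(t)+\tfrac{17}{36}t\delta^2 .
\]
This is at most $b$, because $f(t)\ge t_*\delta^2/2$ by Proposition~\ref{pr:f} ii.
\end{proof}

Let $U$ be the isometry of $\ell^2$ with $Ue_0=e_0$ and $Ue_n=e_{n+1}$ for $n\ge1$, and put
$D:=(I+U)/2$. Then $\norm D\le1$, $D$ commutes with $\Sigma_0$, and $D^*D=(2I+U+U^*)/4$.

\begin{proposition}\label{pr:l2}
Let $r$ and $\omega$ be as in Lemma~\ref{lm:z}. In each of the following cases there is
$c\in V_1$ such that $T$ is a chain with a fixed point $y_*\in B[0,t_*]$, and
$\operatorname{dist}(y_*,V_N)\ge r|\mu|^N$ for all $N$:
\begin{align*}
&\text{\rm a)}\quad T(y)=c+U\Psi(y), &\mu&=\omega;\\
&\text{\rm b)}\quad T(y)=c+D^*\Psi(Dy), &\mu&=\omega/(1+\sqrt{1-\omega})^2;\\
&\text{\rm c)}\quad T(y)=c+\Sigma_0D^*\Psi(Dy), &\mu&=-\omega/(1+\sqrt{1+\omega})^2 .
\end{align*}
In case {\rm b)} the operator $\Sigma_0T'(y)$ is self-adjoint. In case {\rm c)} the operator
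$T'(y)$ is self-adjoint.
\end{proposition}

\begin{proof}
The conditions on $T'(0)$ and $T''$ follow from \eqref{eq:Psi}. The symmetry assertions
follow from the symmetry of $\Sigma_0\Psi'$. Let $y\in V_k$. Since $\Psi(y)$ is a linear
combination of $e_0$ and $y$, and likewise for $Dy$, we have $T(y)\in V_{k+1}$ for any
$c\in V_1$. In cases b) and c) the condition on $T'(y)^*$ then follows by symmetry. In case
a), note that $\Psi$ commutes with the reflection $e_j\mapsto-e_j$ for $j>k$, and that this
reflection fixes $y$. So $\Psi'(y)e_j\in\mathbb Re_j$ for $j>k$, and
$\Psi'(y)^*U^*V_k\subset V_k$.

In all three cases $-1/2<\mu<1$. Let $w$ be a multiple of $\sum_{n\ge1}\mu^ne_n$, scaled so
that $\norm w=r$ in case a) and $\norm{Dw}=r$ in the other cases. Since
$\norm{Dw}^2=\frac12(1+\mu)\norm w^2$, we always have $r\le\norm w\le2r$. Put
$y_*:=(\Re z)e_0+w$. Then $\norm{y_*}\le t_*$ and
$\operatorname{dist}(y_*,V_N)=|\mu|^N\norm w$.

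The point $y_*$ is fixed by $T$ if $c=\Re(z-\psi(z))e_0+w'$, where $w'$ is, respectively,
\[
(I-\omega U)w,\qquad(I-\omega D^*D)w,\qquad(I+\omega D^*D)w .
\]
The coordinates of $w'$ with $n\ge2$ vanish, because $\mu$ satisfies, respectively,
\[
\mu=\omega,\qquad4\mu=\omega(1+\mu)^2,\qquad4\mu=-\omega(1+\mu)^2 .
\]
So $c\in V_1$. Finally $\norm{w'}\le2\norm w\le4r$, and Lemma~\ref{lm:z} gives
$\norm{T(0)}=\norm c\le b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Propositions~\ref{pr:f} and \ref{pr:chord} give \eqref{eq:upF}.

Let $F\in\cS_I$. By Lemma~\ref{lm:path}, Lemma~\ref{lm:min} applies at every nonzero
iterate of \eqref{eq:it}. So each step costs at most $22$ calls, one of which evaluates
$F$. With $N$ calls the error is at most
\[
5t_*(4/5)^{\lfloor N/22\rfloor/2}\le6t_*\exp(-N/200).
\]
This is \eqref{eq:upI}.

Let $F\in\cS_\Sigma$. At $x_j$ we have $a\ge\max\{\sigma,\sqrt{2\tau_j/5}\}$. By
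Lemma~\ref{lm:saddle}, the first $k$ steps of \eqref{eq:it} cost at most
\[
C_1\sum_{j<k}\min\{\sigma^{-1/2},\tau_j^{-1/4}\}\le
n_k:=\frac{C_2}{\sqrt\sigma}\log\big(1+\sqrt\sigma\,\tau_k^{-1/4}\big)
\]
calls. Here $C_1$ and $C_2$ are absolute constants, the inequality holds because
$\{\tau_j\}$ is geometric, and $n_k$ means $C_2\tau_k^{-1/4}$ if $\sigma=0$. Let $k\ge1$ be
the least index with $n_k>N$. Since $\exp(s)-1\ge s\exp(s/2)$ for $s\ge0$,
\[
\tau_k^{-1/4}\ge\frac N{C_2}\exp\Big(\frac{\sqrt\sigma\,N}{2C_2}\Big).
\]
The iterate $x_{k-1}$ costs at most $N$ calls and has error at most $6t_*\sqrt{\tau_k}$.
This gives \eqref{eq:upS}.

Now assume {\bf h4}. Equality \eqref{eq:exact} follows from \eqref{eq:upF},
Lemma~\ref{lm:hide} and Proposition~\ref{pr:l1}. For the remaining bounds we may assume,
after an isometry, that $\X=\X_2$ and that $\Sigma$ is $I$ on block $0$ and $-I$ on the
other blocks. Then $P=J^*$ and $\Sigma J=J\Sigma_0$. So the three chains of
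Proposition~\ref{pr:l2} give maps $F_u$ in $\cF$, $\cS_\Sigma$ and $\cS_I$, respectively.
By Lemma~\ref{lm:hide}, the corresponding minimax error is at least
$t_*\eta|\mu|^N/(20\Lambda^{3/2})$.

In case a), take $\eta=1/(2N)$. Then $\mu^N\ge q^N/2$, which gives \eqref{eq:loF}. In case
b), take $\eta=1/(16N^2)$. Since $1-\omega\le\sigma+\eta$,
\[
\mu\ge\frac{(1-\sigma)(1-\eta)}{(1+\sqrt\sigma)^2(1+\sqrt\eta)^2}
\ge\frac{1-\sqrt\sigma}{1+\sqrt\sigma}\Big(1-\frac1{2N}\Big),
\]
which gives \eqref{eq:loS}. In case c), take $\eta=1/2$. Then $|\mu|\ge\omega/6\ge q/12$,
which gives \eqref{eq:loI}.
\end{proof}

\section{Special cases}\label{sec:special}

We begin with the Lipschitz condition. For a class $\mathcal C$, let
$n(\varepsilon,\mathcal C)$ be the least $N\ge1$ with
$\cE_N(\mathcal C)\le\varepsilon t_*$. The symbol $\asymp$ means equality up to absolute
constant factors.

\begin{theorem}\label{th:lip}
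Let $b,L>0$ satisfy $bL\le1/2$. Put $\sigma=\sqrt{1-2bL}$ and $t_*=(1-\sigma)/L$, and let
$R>t_*$. In the definition of the classes, replace \eqref{eq:maj} by
\[
\norm{F'(y)-F'(x)}\le L\norm{y-x},\qquad x,y\in B(0,R).
\]
Then in $\ell^1(\ell^2)$ we have $\cE_N(\cF)=t_*-s_N$, where $s_0=0$ and
$s_{k+1}=b+Ls_k^2/2$. If $bL=1/2$, this error is asymptotic to $2/(LN)$.

Let $\X$ be a Hilbert space and $\Sigma$ an operator as in \eqref{eq:loF}--\eqref{eq:loI}.
There is an absolute constant $c>0$ such that, if $0<\sigma\le1/2$ and
$0<\varepsilon\le c\sigma^2$,
\[
n(\varepsilon,\cF)\asymp\frac1\sigma\log\frac1\varepsilon,\qquad
n(\varepsilon,\cS_\Sigma)\asymp\frac1{\sqrt\sigma}\log\frac1\varepsilon,\qquad
n(\varepsilon,\cS_I)\asymp\log\frac1\varepsilon .
\]
If $\sigma=0$ and $0<\varepsilon\le c$, the three orders are $\varepsilon^{-1}$,
$\varepsilon^{-1/2}$ and $\log(1/\varepsilon)$.
\end{theorem}

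\begin{proof}
The function $f(t)=b-t+Lt^2/2$ satisfies {\bf h1}--{\bf h4}, with $\Lambda=1$. The Lipschitz
condition implies \eqref{eq:maj}, and the maps $F_u$ satisfy it because
$\norm{F_u''}\le L$. So all the bounds of Theorem~\ref{th:main} hold for these classes.
They give at once the upper bounds on $n$, the lower bound for $\cS_I$, and the lower bounds
for $\sigma=0$.

For $0<\sigma\le1/2$, use $1/N\ge\sigma\exp(-\sigma N)$ and
$1/N^2\ge\sigma\exp(-2\sqrt\sigma N)$ in \eqref{eq:loF} and \eqref{eq:loS}. For an absolute
constant $c'>0$, this gives
\[
\cE_N(\cF)\ge c't_*\sigma\exp(-3\sigma N),\qquad
\cE_N(\cS_\Sigma)\ge c't_*\sigma\exp(-5\sqrt\sigma N).
\]
The remaining lower bounds follow, since $c'\sigma/\varepsilon\ge\varepsilon^{-1/2}$ when
$\varepsilon\le(c'\sigma)^2$.

Finally, if $\sigma=0$, then $d_k=t_*-s_k$ satisfies $d_{k+1}=d_k-f(t_*-d_k)$. So
$1/d_{k+1}-1/d_k\to f''(t_*)/2$, which gives the asymptotic formula.
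\end{proof}

The same conclusions hold in Smale's $\alpha$-theory \cite{Smale}.

\begin{theorem}
Let $b,\gamma>0$ satisfy $b\gamma\le3-2\sqrt2$. Define $t_*$, $\sigma$ and $\{s_k\}$ from
\[
f(t)=\frac t{1-\gamma t}-2t+b,\qquad0\le t<R=1/\gamma .
\]
In the definition of the classes, replace \eqref{eq:maj} by the requirement that $F$ be
analytic, with $\norm{F^{(k)}(0)}\le k!\,\gamma^{k-1}$ for all $k\ge2$. Then in
$\ell^1(\ell^2)$ we have $\cE_N(\cF)=t_*-s_N$. If $b\gamma=3-2\sqrt2$, this error is
asymptotic to $1/(2\sqrt2\,\gamma N)$. In Hilbert space, the orders of
$n(\varepsilon,\cdot)$ are those of Theorem~\ref{th:lip}.
\end{theorem}

\begin{proof}
These maps satisfy \eqref{eq:maj}; see \cite{FS09}. Condition {\bf h4} holds with
$\gamma_k=\gamma^{k-1}$. The $k$-linear Taylor coefficient of each $F_u$ has norm at most
$\gamma_k$, so the $F_u$ belong to the smaller classes. Since $\gamma t_*\le1-1/\sqrt2$,
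\[
\Lambda=\frac2{(1-\gamma t_*)(2-\gamma t_*)}<2 .
\]
In the critical case $f''(t_*)=4\sqrt2\,\gamma$. The proof of Theorem~\ref{th:lip} now
applies.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Banach}
S.~Banach.
\newblock \"Uber homogene Polynome in $(L^2)$.
\newblock {\em Studia Math.}, 7:36--44, 1938.

\bibitem{BP}
J.~H. Bramble and J.~E. Pasciak.
\newblock A preconditioning technique for indefinite systems resulting from mixed
approximations of elliptic problems.
\newblock {\em Math. Comp.}, 50(181):1--17, 1988.

\bibitem{BCL}
M.~Bravo, R.~Cominetti, and J.~Lee.
\newblock Minimax-optimal Halpern iterations for Lipschitz maps.
\newblock arXiv:2601.15996, 2026.

\bibitem{CDHS}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
\newblock Lower bounds for finding stationary points I.
\newblock {\em Math. Program.}, 184:71--120, 2020.

\bibitem{CS}
T.~F. Chan and Y.~Saad.
\newblock Iterative methods for solving bordered systems with applications to continuation
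methods.
\newblock {\em SIAM J. Sci. Statist. Comput.}, 6(2):438--451, 1985.

\bibitem{Daniel}
J.~W. Daniel.
\newblock The conjugate gradient method for linear and nonlinear operator equations.
\newblock {\em SIAM J. Numer. Anal.}, 4:10--26, 1967.

\bibitem{DK}
D.~W. Decker and C.~T. Kelley.
\newblock Sublinear convergence of the chord method at singular points.
\newblock {\em Numer. Math.}, 42:147--154, 1983.

\bibitem{DCJ}
N.~Doikov, E.~M. Chayti, and M.~Jaggi.
\newblock Second-order optimization with lazy Hessians.
\newblock In {\em Proc. 40th International Conference on Machine Learning}, PMLR 202, 2023.

\bibitem{FS09}
O.~P. Ferreira and B.~F. Svaiter.
\newblock Kantorovich's majorants principle for Newton's method.
\newblock {\em Comput. Optim. Appl.}, 42(2):213--229, 2009.

\bibitem{FS12}
O.~P. Ferreira and B.~F. Svaiter.
\newblock A robust Kantorovich's theorem on inexact Newton method with relative residual
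error tolerance.
\newblock arXiv:1110.3430, 2011.

\bibitem{Guo}
X.~Guo.
\newblock On semilocal convergence of inexact Newton methods.
\newblock {\em J. Comput. Math.}, 25(2):231--242, 2007.

\bibitem{Hil}
R.~Hildebrand.
\newblock Optimal step length for the Newton method near the minimum of a self-concordant
function.
\newblock arXiv:2003.08650, 2020.

\bibitem{KA}
L.~V. Kantorovich and G.~P. Akilov.
\newblock {\em Functional analysis in normed spaces}.
\newblock Macmillan, New York, 1964.

\bibitem{Nem92}
A.~S. Nemirovsky.
\newblock Information-based complexity of linear operator equations.
\newblock {\em J. Complexity}, 8(2):153--175, 1992.

\bibitem{NY}
A.~S. Nemirovsky and D.~B. Yudin.
\newblock {\em Problem complexity and method efficiency in optimization}.
\newblock Wiley, New York, 1983.

\bibitem{Nesterov}
Y.~Nesterov.
\newblock {\em Introductory lectures on convex optimization}.
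\newblock Kluwer, Boston, 2004.

\bibitem{PR}
J.~Park and E.~K. Ryu.
\newblock Exact optimal accelerated complexity for fixed-point iterations.
\newblock In {\em Proc. 39th International Conference on Machine Learning}, PMLR 162, 2022.

\bibitem{ShenLi}
W.~Shen and C.~Li.
\newblock Kantorovich-type convergence criterion for inexact Newton methods.
\newblock {\em Appl. Numer. Math.}, 59(7):1599--1611, 2009.

\bibitem{SW}
K.~Sikorski and H.~Wo\'zniakowski.
\newblock Complexity of fixed points, I.
\newblock {\em J. Complexity}, 3(4):388--405, 1987.

\bibitem{Smale}
S.~Smale.
\newblock Newton's method estimates from data at one point.
\newblock In {\em The merging of disciplines: new directions in pure, applied, and
computational mathematics}, pages 185--196. Springer, New York, 1986.

\bibitem{YG}
N.~Yudin and A.~Gasnikov.
\newblock Optimal Gauss--Newton methods: lower complexity bounds and matching algorithms for
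nonlinear systems.
\newblock arXiv:2612.00355, 2026.

\bibitem{ZHZ}
J.~Zhang, M.~Hong, and S.~Zhang.
\newblock On lower iteration complexity bounds for the convex concave saddle point problems.
\newblock {\em Math. Program.}, 194:901--935, 2022.

\end{thebibliography}

\end{document}
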